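\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\def\R{\mathbb{R}}
\def\BB{\mathcal{B}}
\def\CC{\mathcal{C}}
\def\LL{\mathcal{L}}
\def\OO{\mathcal{O}}
\def\PP{\mathcal{P}}
\def\QQ{\mathcal{Q}}
\def\NW{\mathrm{NW}}
\def\SE{\mathrm{SE}}
\def\hH{\widehat{H}}
\def\hth{\widehat{\theta}}
\def\hb{\widehat{\beta}}

\title{Computing a Likelihood Ratio Ordered Family of Distributions:\\ A Sharp Linear Rate and a Subcubic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ pairs of real observations, one wants to estimate the conditional distributions of the response, assuming that they increase with the covariate in likelihood ratio order. M\"osching and D\"umbgen proved that a class of quasi-Newton iterations converges to the empirical likelihood estimator. We show that the convergence is geometric, with a rate bounded in terms of $n$ alone. Near the optimum, each step reduces the optimality gap by a factor $1-cn^{-3}$, and the exponent $3$ is best possible for this class. We then construct a randomized algorithm which finds all estimated probabilities up to a relative error $\epsilon$ in an expected number of $O(n^{5/2}\log^4(n)\log(n/\epsilon))$ operations. There may be $n^2$ such probabilities, and some may be exponentially small in $n$. The upper bounds hold for every data set.
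\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be observations in $\R\times\R$, and let $Q_x$ be the conditional distribution of a response with covariate value $x$. Suppose that $Q_x$ is isotonic in $x$ with respect to likelihood ratio order. For a random covariate, this says that the joint distribution is totally positive of order two (TP2). Under either description, maximizing the empirical likelihood amounts to fitting a TP2 matrix on the grid spanned by the data. The input has size $n$, but the fit may involve about $n^2$ parameters and as many constraints.

For two samples, the problem reduces to isotonic regression, see \citet{DKR} and \citet{WDS}. \citet{DF} treat several multinomial samples by constrained Fisher scoring. For a closely related TP2 estimator, \citet{HMRR} combine a proximal Newton method with Dykstra's algorithm. The general regression problem was solved by \citet{MD}. Building on \citet{J} and \citet{DFJ}, they designed a quasi-Newton iteration with $O(n^2)$ operations per step. Their Theorem~3.4 states that it converges to the estimator, but gives no rate. We know of no iteration bound in terms of $n$ alone for any of these iterative schemes.

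Interior point methods do come with polynomial bounds. For linear programs with $d$ variables and separators of size $O(\sqrt d)$, which is the sparsity pattern of our constraints, \citet{DGLSY} achieve running time $d^{3/2}$ up to logarithmic factors. Even if this carried over to the present nonlinear target function at no cost, it would give the order $n^3$.

The present paper strengthens the convergence theorem of \citet{MD} in two ways. First, all their iterations reach accuracy $\epsilon$ from the standard starting point within $O(n^4\log^3n+n^3\log(1/\epsilon))$ steps, and the underlying local rate $1-cn^{-3}$ is sharp (Theorems~\ref{Thm:Rate} and~\ref{Thm:Lower}). Second, a different arrangement of isotonic regressions reaches the same accuracy at the expected price of only $\sqrt n$ such steps, up to logarithmic factors (Theorem~\ref{Thm:Fast}). The total cost has order $n^{5/2}$. In both cases, accuracy refers to the maximal error of all log-probabilities.

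Strong convexity alone does not yield such results, because the Hessian matrix at the optimum can have the eigenvalue $2^{1-n}$. In the spirit of \citet{LT}, we work with error bounds instead, and the main task is to obtain polynomial constants. The key is that the cell counts are integers. Where a quadrant contains an observation but has little fitted mass, the corresponding constraint has a large Lagrange multiplier. Elsewhere, total positivity forces the fitted masses to be at least polynomially large.

Section~\ref{Sec:EL} describes the optimization problem and presents the error bounds. Section~\ref{Sec:QN} is about the quasi-Newton iteration, and Section~\ref{Sec:Fast} develops the faster algorithm. All proofs are collected in the appendix.

\section{The empirical likelihood problem}
\label{Sec:EL}

Throughout, $n\ge2$ and $\Lambda:=1+\log n$. The letters $c,C$ denote positive universal constants which may change from line to line. For indices $a,b$, we write $[a,b]$ for the set of integers from $a$ to $b$. As for running times, arithmetic with real numbers, comparing, rounding, evaluating $\exp$ or $\log$, and drawing a random index count as one operation each.

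\subsection{Parametrization}

Let $x_1<\cdots<x_\ell$ and $y_1<\cdots<y_m$ be the distinct values of the $X_i$ and $Y_i$, and let $w_{jk}$ count the observations at $(x_j,y_k)$. The row sums $w_{j+}$ and column sums $w_{+k}$ are at least one, so $\ell,m\le n$. For a matrix $a$ and a set $B$ of cells, let $a(B):=\sum_{(j,k)\in B}a_{jk}$. With the quadrants
\[
 \NW(j,k):=[1,j]\times[k,m],\qquad \SE(j,k):=[j,\ell]\times[1,k],
\]
let $\PP$ be the set of cells $(j,k)$ such that $w(\NW(j,k))\ge1$ and $w(\SE(j,k))\ge1$. Its $j$-th row is an interval $[m_j,M_j]$. Its $k$-th column is $[\ell_k,L_k]$, where
\[
 \ell_k:=\min\{j:w(\NW(j,k))\ge1\},\qquad L_k:=\max\{j:w(\SE(j,k))\ge1\}.
\]
If $\PP$ contains the northwest and southeast corners of a rectangle, it contains the rectangle. For $2\le k\le m$, columns $k-1$ and $k$ have the rows $J_k:=[\ell_k,L_{k-1}]$ in common. We set
\[
 \QQ:=\{(j,k):j\in J_k\},\qquad \CC:=\{(j,k):j-1,j\in J_k\}.
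\]
For $\theta\in\R^\PP$, let $T_{jm_j}(\theta):=\theta_{jm_j}$ and
\[
 T_{jk}(\theta):=\theta_{jk}-\theta_{j,k-1}\ \text{ on }\QQ,\qquad
 \lambda_{jk}(\theta):=T_{jk}(\theta)-T_{j-1,k}(\theta)\ \text{ on }\CC .
\]
The task is to minimize
\[
 f(\theta):=\sum_{(j,k)\in\PP}\bigl(ne^{\theta_{jk}}-w_{jk}\theta_{jk}\bigr)
 \quad\text{over}\quad
 \Theta:=\{\theta:\lambda_{jk}(\theta)\ge0\text{ on }\CC\}.
\]
By Theorem~3.2 of \citet{MD}, there is a unique minimizer $\hth$. To $\theta$ we attach the matrix $H$ with $H_{jk}:=ne^{\theta_{jk}}$ on $\PP$ and $H_{jk}:=0$ elsewhere. By their Lemma~3.1(c), this matrix is TP2 for any $\theta\in\Theta$, that is,
\begin{equation}
\label{eq:TP2}
 H_{j_1k_2}H_{j_2k_1}\le H_{j_1k_1}H_{j_2k_2}\quad\text{for }j_1\le j_2,\ k_1\le k_2 .
\end{equation}
With the matrix $\hH$ of $\hth$, the estimated joint and conditional probabilities are $\hH_{jk}/n$ and $\hH_{jk}/w_{j+}$. The optimality gap is $\Delta(\theta):=f(\theta)-f(\hth)$.

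\subsection{Properties of the estimator}

The Lagrange multipliers of our problem are differences of observed and fitted counts. For $j\in[1,\ell+1]$ and $k\in[2,m]$, let
\[
 \sigma_{jk}:=(w-\hH)(\SE(j,k-1)).
\]
Further let $\phi(z):=e^z-1-z$.

\begin{Lemma}
\label{Lem:KKT}
The matrices $\hH$ and $w$ have the same row and column sums, and
\[
 \sigma_{jk}=(w-\hH)(\NW(j-1,k))\ge0 .
\]
If $\sigma_{jk}>0$, then $(j,k)\in\CC$ and $\lambda_{jk}(\hth)=0$. For $\theta=\hth+\xi\in\Theta$,
\begin{equation}
\label{eq:Gap}
 \Delta(\theta)=\sum_{\PP}\hH_{jk}\phi(\xi_{jk})+\sum_{\CC}\sigma_{jk}|\lambda_{jk}(\xi)| .
\end{equation}
\end{Lemma}

Part~(b) of the next lemma is an inequality of Cheeger type for each row of a TP2 matrix.

\begin{Lemma}
\label{Lem:TP2}
Let $H$ be a nonnegative matrix with property \eqref{eq:TP2}, positive row and column sums, and total sum $n$. For a cell $(j,k)$, let
\[
 r^-:=\sum_{k'\le k}H_{jk'},\quad r^+:=\sum_{k'\ge k}H_{jk'},\quad
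 c^-:=\sum_{j'\le j}H_{j'k},\quad c^+:=\sum_{j'\ge j}H_{j'k}.
\]
\textbf{(a)} The ratio $r^-/H_{j+}$ is antitonic in $j$, and
\[
 \min\Bigl(\frac{r^-}{H_{j+}},\frac{c^+}{H_{+k}}\Bigr)\ge\frac{H(\SE(j,k))}{n},\qquad
 \min\Bigl(\frac{r^+}{H_{j+}},\frac{c^-}{H_{+k}}\Bigr)\ge\frac{H(\NW(j,k))}{n}.
\]
\textbf{(b)} $H_{jk}\ge\min(r^-,r^+)H_{+k}/n$.
\end{Lemma}

\begin{Lemma}
\label{Lem:Apriori}
\textbf{(a)} $|T_{jk}(\hth)|\le2\log n$ for all $(j,k)\in\QQ$.\\
\textbf{(b)} $\|\theta\|_\infty\le3f(\theta)\le6n\Lambda+3\Delta(\theta)$ for all $\theta\in\Theta$.
\end{Lemma}

\subsection{Error bounds}

For $(j,k)\in\QQ$, define
\[
 S_{jk}(\theta):=\sum_{k'\ge k}H_{jk'}/H_{j+},\qquad
 p_{jk}(\theta):=\min\bigl(S_{jk}(\theta),1-S_{jk}(\theta)\bigr).
\]
By Lemma~\ref{Lem:TP2}(a), $S_{jk}(\theta)$ is isotonic in $j$ if $\theta\in\Theta$.

\begin{Theorem}
\label{Thm:EB}
Let $\theta=\hth+\xi\in\Theta$, $\Delta:=\Delta(\theta)$ and $D:=\max_\QQ|T_{jk}(\xi)|$, with $D:=0$ if $\QQ$ is empty. Then
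\begin{align}
\label{eq:EB1}
 \sum_\QQ w_{j+}\,p_{jk}(\hth)\,T_{jk}(\xi)^2&\le4n(4+D)\Delta,\\
\label{eq:EB2}
 \sum_\QQ w_{j+}T_{jk}(\xi)^2&\le16n^2(4+D)\Delta+8n\Delta^2,\\
\label{eq:EB3}
 \max_j\xi_{jm_j}^2&\le Cn(1+\|\xi\|_\infty)\Delta+Cn^2\Delta^2 .
\end{align}
In particular,
\begin{equation}
\label{eq:EB4}
 \|\theta-\hth\|_\infty^2\le Cn^3\Delta\le1\quad\text{if }\Delta\le cn^{-3}.
\end{equation}
\end{Theorem}

\section{The rate of the quasi-Newton algorithm}
\label{Sec:QN}

We first recall the iteration of \citet{MD}. For $\theta\in\Theta\setminus\{\hth\}$, let
\[
 v_{jk}:=\sum_{k'\ge k}H_{jk'},\qquad \underline w_{jk}:=\sum_{k'\ge k}w_{jk'},\qquad
 \|\xi\|_v^2:=\sum_\PP v_{jk}T_{jk}(\xi)^2 .
\]
Then $\langle\nabla f(\theta),\xi\rangle=\sum_\PP(v_{jk}-\underline w_{jk})T_{jk}(\xi)$. The proposal $\Psi^{\rm row}(\theta)$ is the minimizer over $\Theta$ of
\begin{equation}
\label{eq:Proxy}
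 \psi\mapsto\langle\nabla f(\theta),\psi-\theta\rangle+2^{-1}\|\psi-\theta\|_v^2 .
\end{equation}
Interchanging rows and columns gives $\Psi^{\rm col}(\theta)$. With either proposal $\Psi$, let
\[
 \rho(t):=f(\theta)-f\bigl((1-t)\theta+t\Psi(\theta)\bigr),
\]
and let $t_o$ be the largest of the numbers $1,1/2,1/4,\ldots$ with $\rho(t_o)\ge0$. Take the parabola which agrees with $\rho$ at $0$ and $t_o$ and has slope $\rho'(0)$ at $0$, and let $t_*$ be its maximizer over $0\le t\le t_o$. One step replaces $\theta$ with
\[
 \theta^{\rm new}:=(1-t_*)\theta+t_*\Psi(\theta).
\]
Between steps one may calibrate $\theta$, that is, rescale the rows or columns of $H$ to their observed sums. This preserves $\Theta$ and does not increase $f$.

\begin{Theorem}
\label{Thm:Rate}
For arbitrary data, any $\theta\in\Theta\setminus\{\hth\}$ and either proposal,
\[
 \frac{\Delta(\theta^{\rm new})}{\Delta(\theta)}\le
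 \begin{cases}
 1-cn^{-2}\bigl(n\Lambda+\Delta(\theta)\bigr)^{-2}&\text{always},\\
 1-cn^{-3}&\text{if }\Delta(\theta)\le cn^{-3}.
 \end{cases}
\]
In particular, let $\theta^{(0)}\equiv-\log\#\PP$, and let $\theta^{(s)}$ be the result of $s$ steps with any choice of proposals and calibrations. Then, for $0<\epsilon<1$,
\[
 \|\theta^{(s)}-\hth\|_\infty\le\epsilon\quad\text{whenever}\quad
 s\ge C\bigl(n^4\Lambda^3+n^3\log(1/\epsilon)\bigr).
\]
\end{Theorem}

The exponent in the local rate cannot be lowered, not even on average over many steps.

\begin{Theorem}
\label{Thm:Lower}
Let $n\ge7$, and let the observations be $(1,2),(2,3),\ldots,(n-1,n),(n,1)$. Then $\hH_{n1}=2^{1-n}$. For every $s\ge1$, there are starting points $\theta^{(0)}\in\Theta\setminus\{\hth\}$ arbitrarily close to $\hth$ such that $s$ steps with $\Psi^{\rm row}$ and without calibration give
\[
 \Delta(\theta^{(s)})\ge(1-216\,n^{-3})^s\,\Delta(\theta^{(0)}).
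\]
\end{Theorem}

This settles the order of the worst local rate among the iterations covered by Theorem~3.4 of \citet{MD}. For their preferred variant, which calibrates and alternates the two proposals, we prove the upper bound only.

\section{Faster estimation}
\label{Sec:Fast}

Two features slow down the quasi-Newton iteration. Its weights $v_{jk}$ lead to the factor $n^2$ in \eqref{eq:EB2}, whereas \eqref{eq:EB1} offers the factor $n$. Moreover, all increments within a row change at once, which may force steps of length $O(1/m)$. We shall use weights resembling $w_{j+}p_{jk}(\hth)$ and update one random column of increments at a time.

The general tools are known. They are randomized block coordinate descent \citep{N,RT} and the accelerated proximal point method of \citet{G}, combined as in \citet{LMH}. \citet{PM} showed that this combination keeps coordinate updates cheap for log-sum-exp functions. Curvature bounds depending on the optimality gap are used by \citet{PMADG} for entropy-regularized linear programs. The ingredients specific to our problem are Theorem~\ref{Thm:EB} and the weights in Section~\ref{Subsec:Weights}.

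\subsection{Reparametrization}

For $\beta\in\R^\QQ$, let $\theta(\beta)$ be the parameter with $T_{jk}(\theta(\beta))=\beta_{jk}$ on $\QQ$ and $H_{j+}=w_{j+}$ for all $j$. We assume that $\QQ\ne\emptyset$, because otherwise $\hH=w$. The function $F(\beta):=f(\theta(\beta))-f(\hth)$ equals
\[
 \sum_jw_{j+}\log\sum_{k=m_j}^{M_j}\exp\Bigl(\sum_{k'=m_j+1}^k\beta_{jk'}\Bigr)-\sum_\QQ\underline w_{jk}\beta_{jk}
\]
up to an additive constant. The displayed expression is convex. It is a negative multinomial log-likelihood, so it is nonnegative, and at $\beta=0$ it is at most $n\log m$. Hence $F(0)\le n\Lambda$. With $S_{jk}$ evaluated at $\theta(\beta)$,
\[
 \frac{\partial F}{\partial\beta_{jk}}=w_{j+}S_{jk}-\underline w_{jk},\qquad
 \frac{\partial^2F}{\partial\beta_{jk}^2}=w_{j+}S_{jk}(1-S_{jk}).
\]
The Hessian matrix with respect to one column $\beta_k:=(\beta_{jk})_{j\in J_k}$ is diagonal.

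Let $\BB_k$ be the set of isotonic vectors in $\R^{J_k}$ whose entries have modulus at most $2\log n$, and let $\BB:=\BB_2\times\cdots\times\BB_m$. Then $\theta(\BB)\subset\Theta$. By Lemmas~\ref{Lem:KKT} and~\ref{Lem:Apriori}, $\hth=\theta(\hb)$ for some $\hb\in\BB$. Thus $F\ge F(\hb)=0$ on $\BB$.

\subsection{Choice of weights}
\label{Subsec:Weights}

Suppose that we know a point $\beta^o\in\BB$ and a number $0<g\le n\Lambda$ with $F(\beta^o)\le g$. Our aim is to halve this bound. Let $S^o_{jk}:=S_{jk}(\theta(\beta^o))$ and $\pi_{jk}:=p_{jk}(\theta(\beta^o))+1/n$. Split $J_k$ into the maximal intervals on which both the indicator of $S^o_{jk}\le1/2$ and $\lceil\log_2\pi_{jk}\rceil$ are constant. Since $S^o_{jk}$ is isotonic in $j$, there are at most $2(1+\log_2n)\le3\Lambda$ intervals. For $j$ in such an interval $[a,b]$, define
\begin{equation}
\label{eq:Weights}
 u_{jk}:=11\,w_{j+}\Bigl(\pi_{jk}+\frac g{W_{jk}}\Bigr),\qquad
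 W_{jk}:=\begin{cases}\sum_{i=j}^bw_{i+}&\text{if }S^o_{jk}\le1/2,\\[2pt]
 \sum_{i=a}^jw_{i+}&\text{else}.\end{cases}
\end{equation}
This takes $O(\#\PP)$ operations. We write $\|\beta\|_u^2:=\sum u_{jk}\beta_{jk}^2$, also for single columns, and
\[
 N:=\lceil180\sqrt n\,\Lambda^2\rceil,\qquad \eta:=\frac g{16(N+1)^2}.
\]
The weights dominate the curvature on a whole sublevel set, and yet $\beta^o$ is close to $\hb$ in the resulting norm.

\begin{Lemma}
\label{Lem:Weights}
\textbf{(a)} If $\beta\in\BB$ and $F(\beta)\le4g$, then $\partial^2F(\beta)/\partial\beta_{jk}^2\le u_{jk}$ on $\QQ$.\\
\textbf{(b)} $\|\beta^o-\hb\|_u^2\le N^2g/16$.
\end{Lemma}

\subsection{Finding a new proposal}

For a given centre $\gamma\in\R^\QQ$, we want to minimize
\[
 \Phi(\beta):=F(\beta)+2^{-1}\|\beta-\gamma\|_u^2
\]
over $\BB$ up to an error $\eta$. Let
\[
 \Gamma_k(\beta):=\max_{\psi\in\BB_k}\bigl(\langle\nabla_k\Phi(\beta),\beta_k-\psi\rangle-2^{-1}\|\beta_k-\psi\|_u^2\bigr),\qquad
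 \Gamma:=\sum_{k=2}^m\Gamma_k ,
\]
where $\nabla_k$ is the gradient with respect to column $k$. The maximizer $\psi_k(\beta)$ is the isotonic regression of
\[
 \bigl(\gamma_{jk}+(\underline w_{jk}-w_{j+}S_{jk})/u_{jk}\bigr)_{j\in J_k}
\]
with weights $u_{jk}$, truncated at $\pm2\log n$. The pool-adjacent-violators algorithm finds it in linear time \citep{RWD}.

An \emph{update} draws $k$ uniformly from $[2,m]$, independently of the past, and replaces $\beta_k$ with $(\beta_k+\psi_k(\beta))/2$. A \emph{round} consists of $m$ updates and one evaluation of $\Gamma$. We repeat rounds until $\Gamma(\beta)\le\eta$.

\begin{Lemma}
\label{Lem:Inner}
Suppose that the procedure starts at a point of $\BB$ with $\Phi<4g$. Then it stops almost surely, and its result $\beta$ satisfies $\Phi(\beta)\le\min_\BB\Phi+\eta$. It can be implemented with memory $O(\#\PP)$ and an expected number of $O(\#\PP\,\Lambda^2)$ operations.
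\end{Lemma}

\subsection{Complete algorithm}

One stage of the algorithm solves $N$ such problems with extrapolated centres. Then $g$ is halved and the weights are recomputed. Table~\ref{Tab:Alg} gives the details.

\begin{table}[ht]
\[
\begin{array}{|l|}
\hline
\beta\leftarrow0,\quad g\leftarrow n\Lambda\\
\text{for }r=1,2,\ldots\text{ do}\\
\quad u\leftarrow\text{weights \eqref{eq:Weights} for }\beta^o=\beta\text{ and }g\\
\quad \eta\leftarrow g/(16(N+1)^2),\quad\beta'\leftarrow\beta\\
\quad\text{for }s=0,\ldots,N-1\text{ do}\\
\qquad\gamma\leftarrow\beta+\frac{s-1}{s+2}(\beta-\beta')\\
\qquad\beta'\leftarrow\beta\\
\qquad\text{repeat}\\
\qquad\quad m\text{ times: draw }k\in[2,m],\ \ \beta_k\leftarrow(\beta_k+\psi_k(\beta))/2\\
\qquad\text{until }\Gamma(\beta)\le\eta\\
\quad\text{end for}\\
\quad\theta^{(r)}\leftarrow\theta(\beta),\quad g\leftarrow g/2\\
\text{end for}\\
\hline
\end{array}
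\]
\caption{The accelerated algorithm. Stage $r$ produces $\theta^{(r)}\in\Theta$.}
\label{Tab:Alg}
\end{table}

\begin{Theorem}
\label{Thm:Fast}
For arbitrary data, the algorithm in Table~\ref{Tab:Alg} satisfies
\[
 \Delta(\theta^{(r)})\le2^{-r}n\Lambda\quad\text{for all }r\ge1
\]
almost surely. Each stage takes an expected number of $O(\#\PP\sqrt n\,\Lambda^4)$ operations, and the memory is $O(\#\PP)$. Consequently, for $0<\epsilon<1$, a parameter $\theta\in\Theta$ with $\|\theta-\hth\|_\infty\le\epsilon$ is obtained with an expected number of
\[
 O\bigl(\#\PP\sqrt n\,\log^4(n)\log(n/\epsilon)\bigr)=O\bigl(n^{5/2}\log^4(n)\log(n/\epsilon)\bigr)
\]
operations.
\end{Theorem}

All joint and conditional probabilities are then correct up to a factor $e^{\pm\epsilon}$, with probability one. The numerical constants were chosen to simplify the proofs. We have not run numerical experiments, so we make no claim about practical speed.

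\appendix
\section{Proofs and technical details}

We use the following elementary inequalities:
\begin{equation}
\label{eq:Phi}
 \phi(z)\ge\max\Bigl(\frac{z^2}{2+|z|},\ (e^{z/2}-1)^2,\ \frac{e^z}2-1\Bigr)\ \text{ for all }z,
 \qquad\phi(z)\le z^2\ \text{ for }z\le1 .
\end{equation}

\subsection{Proofs for Section~\ref{Sec:EL}}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:KKT}}]
Let $\LL$ be the space of all vectors $(a_j+b_k)_{(j,k)\in\PP}$. Since $\Theta+\LL=\Theta$, the gradient $\nabla f(\hth)=\hH-w$ is orthogonal to $\LL$, so the margins agree. The indicators of $\SE(j,k-1)$ and $\NW(j-1,k)$ differ by the function $(j',k')\mapsto1_{[j'\ge j]}-1_{[k'\ge k]}$, which belongs to $\LL$. This gives the second formula for $\sigma_{jk}$.

Let $e^{(jk)}\in\R^\PP$ be minus the indicator of $\SE(j,k-1)$, so that $\sigma_{jk}=\langle\nabla f(\hth),e^{(jk)}\rangle$. If $(j,k)\notin\CC$, one of the two quadrants above contains no observation and is thus disjoint from $\PP$. Then $e^{(jk)}\in\LL$ and $\sigma_{jk}=0$. If $(j,k)\in\CC$, then $\lambda_{j'k'}(e^{(jk)})$ equals one for $(j',k')=(j,k)$ and zero otherwise. Optimality of $\hth$ yields $\sigma_{jk}\ge0$, with equality if $\lambda_{jk}(\hth)>0$.

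Extend any $\xi\in\R^\PP$ arbitrarily to the full grid. A matrix on the full grid is determined by its mixed second differences up to a term $a_j+b_k$. Therefore
\begin{equation}
\label{eq:Repr}
 \xi-\sum_\CC\lambda_{jk}(\xi)e^{(jk)}\in\LL .
\end{equation}
It follows that
\[
 \Delta(\theta)-\sum_\PP\hH_{jk}\phi(\xi_{jk})=\langle\nabla f(\hth),\xi\rangle=\sum_\CC\sigma_{jk}\lambda_{jk}(\xi).
\]
Finally, $\sigma_{jk}>0$ implies that $\lambda_{jk}(\xi)=\lambda_{jk}(\theta)\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:TP2}}]
For rows $j\le j'$, summing \eqref{eq:TP2} over $k_1\le k<k_2$ gives
\[
 H_{j+}\sum_{k'\le k}H_{j'k'}\le r^-H_{j'+}.
\]
This is the asserted monotonicity. Summing over $j'\ge j$ yields $H_{j+}H(\SE(j,k))\le nr^-$. The other three bounds in (a) follow by transposing $H$, reversing the order of both indices, or doing both.

For (b), note that $H_{jk}H_{j'k'}\ge H_{jk'}H_{j'k}$ on the disjoint sets $\{j'\ge j,k'\ge k\}$ and $\{j'<j,k'\le k\}$. Summing over both sets gives $nH_{jk}\ge r^+c^++r^-(H_{+k}-c^+)$.
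\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Apriori}}]
(a) The isotonic vector $(T_{jk}(\hth))_{j\in J_k}$ attains its maximum $\tau$ precisely on some interval $J=[a,L_{k-1}]$. By Lemma~\ref{Lem:KKT}, $\sigma_{ak}=0$, so $\hH(\SE(a,k-1))\ge1$. Lemma~\ref{Lem:TP2}(a) gives $\hH(J\times\{k-1\})\ge1/n$, whence
\[
 e^\tau=\hH(J\times\{k\})/\hH(J\times\{k-1\})\le n^2 .
\]
Likewise, the minimum is attained precisely on some interval $J=[\ell_k,b]$. Here $\sigma_{b+1,k}=0$, so $\hH(\NW(b,k))\ge1$ and $\hH(J\times\{k\})\ge1/n$. This gives the lower bound.

(b) Let $\tau:=\max\theta_{jk}$, $z:=\tau-\theta\ge0$ and $Z:=\max\{z_{jk}:w_{jk}>0\}$. Then
\[
 f(\theta)\ge n(e^\tau-\tau)+\langle w,z\rangle\ge|\tau|+Z ,
\]
so the first inequality follows once we show that $z\le3Z$. If the northwest and southeast corners of a rectangle lie in $\PP$, then $\theta\in\Theta$ and $z\ge0$ imply that the value of $z$ at either other corner is at most the sum of its values at these two.

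Given $(j,k)\in\PP$, choose occupied cells $(j_1,k_2)\in\NW(j,k)$, $(j_2,k_1)\in\SE(j,k)$, $(j,k_*)$ and $(j_*,k)$. If $k_*\le k$, the corners $(j_1,k_2),(j,k_*)$ give $z_{jk_2}\le2Z$. Otherwise, the corners $(j,k_*),(j_2,k_1)$ give $z_{jk_1}\le2Z$. In both cases there are $k'\le k\le k''$ with $z_{jk'},z_{jk''}\le2Z$. Now use the corners $(j_*,k),(j,k')$ if $j_*\le j$, and $(j,k''),(j_*,k)$ otherwise. This shows that $z_{jk}\le3Z$.

The second inequality holds because $f=n+n\log\#\PP\le2n\Lambda$ at the constant parameter $-\log\#\PP$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:EB}}]
For $(j,k)\in\QQ$, write $t_{jk}:=T_{jk}(\xi)$ and $\mu_{jk}:=\min(\hH_{j,k-1},\hH_{jk})$. One of $|\xi_{j,k-1}|,|\xi_{jk}|$ is at least $|t_{jk}|/2$. Hence \eqref{eq:Phi} gives $\phi(\xi_{j,k-1})+\phi(\xi_{jk})\ge t_{jk}^2/(8+2D)$, and \eqref{eq:Gap} yields
\begin{equation}
\label{eq:Mu}
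 \sum_\QQ\mu_{jk}t_{jk}^2\le4(4+D)\Delta .
\end{equation}
Lemma~\ref{Lem:TP2}(b), applied to both cells, shows that $\mu_{jk}\ge w_{j+}p_{jk}(\hth)/n$. This proves \eqref{eq:EB1}.

\smallskip
\emph{Proof of \eqref{eq:EB2}.} Split $J_k$ into the maximal intervals $J=[a,b]$ such that $\sigma_{jk}\ge1/2$ for $a<j\le b$. Then $\sigma_{ak},\sigma_{b+1,k}<1/2$. Both $\SE(a,k-1)$ and $\NW(b,k)$ contain an observation, so both have $\hH$-mass at least $1/2$. Merge the rows in $J$ into one row with sum $W:=\sum_{j\in J}w_{j+}$. The resulting matrix is still TP2, and the two parts of Lemma~\ref{Lem:TP2} give
\[
 \hH(J\times\{k-1\}),\ \hH(J\times\{k\})\ \ge\ W/(2n^2).
\]
By Lemma~\ref{Lem:KKT}, the ratio $\hH_{jk}/\hH_{j,k-1}$ is constant in $j\in J$. Thus $\sum_{j\in J}\mu_{jk}\ge W/(2n^2)$, too. With $\Sigma_k:=\sum_{j:(j,k)\in\CC}\sigma_{jk}|\lambda_{jk}(\xi)|$, the numbers $t_{jk}$, $j\in J$, differ by at most $2\Sigma_k$. Consequently,
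\[
 \sum_{j\in J}w_{j+}t_{jk}^2\le2W\min_{j\in J}t_{jk}^2+8W\Sigma_k^2
 \le4n^2\sum_{j\in J}\mu_{jk}t_{jk}^2+8W\Sigma_k^2 .
\]
Now sum over $J$ and $k$, and use \eqref{eq:Mu} and $\sum_k\Sigma_k\le\Delta$.

\smallskip
\emph{Proof of \eqref{eq:EB3}.} By \eqref{eq:Gap} and \eqref{eq:Phi}, $E:=\sum_\PP\hH_{jk}\xi_{jk}^2\le(2+\|\xi\|_\infty)\Delta$. Fix a row $i$, and set $k_0:=m_i$ and $j_0:=L_{k_0}\ge i$. It suffices to show that
\begin{equation}
\label{eq:Goal}
 |\xi_{ik_0}|\le C(\sqrt{nE}+n\Delta).
\end{equation}
With $G(j,k):=\hH(\SE(j,k))$, Lemma~\ref{Lem:TP2}(a) gives
\begin{equation}
\label{eq:Strips}
 \hH(\{i\}\times[k_0,k])\ge G(i,k)/n,\qquad\hH([j,j_0]\times\{k_0\})\ge G(j,k_0)/n .
\end{equation}
If $G(i,k_0)\ge1/8$, then $\hH_{ik_0}\ge1/(8n)$, and \eqref{eq:Goal} follows. Otherwise, let $j_1<i$ be maximal with $G(j_1,k_0)\ge1/8$, and let $k_1>k_0$ be minimal with $G(i,k_1)\ge1/8$. These indices exist because all margins are at least one.

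We first identify a region on which $\hH$ has rank one. Let
\[
 \OO:=\bigl\{(j,k)\in[j_1,j_0]\times[k_0,k_1]:\hH([j+1,j_0]\times[k_0,k-1])\le1/4\bigr\}.
\]
Consider $(j,k)\in\OO$, $j<j'\le j_0$ and $k_0<k'\le k$. The quadrant $\SE(j',k'-1)$ is covered by $[j+1,j_0]\times[k_0,k-1]$, $\SE(j_1+1,k_0)$ and $\SE(i,k_1-1)$. So its $\hH$-mass is at most $1/4+1/8+1/8$. It also includes $\SE(j_0,k_0)$, which contains an observation. Hence $\sigma_{j'k'}\ge1/2$.

Since $(j_0-1,k_1)$ and $(j_1,k_0+1)$ belong to $\OO$, each cell of $\OO$ occurs in one of these constraints $(j',k')\in\CC$. Thus $\OO\subset\PP$. Summing $\lambda_{j'k'}(\hth)$ and $\lambda_{j'k'}(\xi)$ over $j<j'\le j_0$ and $k_0<k'\le k$, we deduce from Lemma~\ref{Lem:KKT} that
\[
 \hH_{jk}=\alpha_j\alpha'_k\quad\text{and}\quad|\xi_{jk}-a_j-b_k|\le2\Delta\qquad\text{on }\OO,
\]
where
\[
 \alpha_j:=\hH_{jk_0},\quad\alpha'_k:=\hH_{j_0k}/\hH_{j_0k_0},\quad
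 a_j:=\xi_{jk_0},\quad b_k:=\xi_{j_0k}-\xi_{j_0k_0}.
\]
On all of $[j_1,j_0]\times[k_0,k_1]$ we have $\hH_{jk}\le\alpha_j\alpha'_k$ by \eqref{eq:TP2}.

Next we turn masses into areas. Represent the rows $j_0,j_0-1,\ldots,j_1$ by consecutive real intervals of lengths $\alpha_j$, with union $(0,A]$. Represent the columns $k_0,\ldots,k_1$ by consecutive intervals of lengths $\alpha'_k$, with union $(0,B]$. Then $a$, $b$ and $\xi$ become step functions, and $\OO$ becomes a set $\Omega$ of area at most $n$ with $\int_\Omega\xi^2\le E$. Because $\hH_{jk}\le\alpha_j\alpha'_k$, the set $\Omega$ contains all $(x,y)\in(0,A]\times(0,B]$ with $xy\le1/4$. If $U\times V\subset\Omega$, the averages of $a$ over $U$ and of $b$ over $V$ satisfy
\begin{equation}
\label{eq:Link}
 |\bar a(U)+\bar b(V)|\le\Bigl(\frac1{|U||V|}\int_{U\times V}\xi^2\Bigr)^{1/2}+2\Delta .
\end{equation}
Write $\bar a,\bar b$ for the averages over $(0,A]$ and $(0,B]$. The strips representing row $i$ and column $k_0$ lie in $\Omega$, and by \eqref{eq:Strips} each has area at least $1/(8n)$. Since $b_{k_0}=0$, we obtain
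\[
 |a_i+\bar b|,\ |\bar a|\ \le\ \sqrt{8nE}+2\Delta .
\]
As $\xi_{ik_0}=(a_i+\bar b)-(\bar a+\bar b)+\bar a$, it remains to bound $|\bar a+\bar b|$. If $AB\le1/4$, we apply \eqref{eq:Link} to the whole rectangle, whose area is at least $1/(8n)$.

If $AB>1/4$, choose the integer $r\ge1$ with $1/8<2^{-r}AB\le1/4$. Partition $(0,A]$ and $(0,B]$ into
\begin{align*}
 U_t&:=(2^{-t-1}A,2^{-t}A]\ \ (0\le t<r),& U_r&:=(0,2^{-r}A],\\
 V_t&:=(2^{t-r-1}B,2^{t-r}B]\ \ (0<t\le r),& V_0&:=(0,2^{-r}B].
\end{align*}
The rectangles $U_t\times V_t$ and $U_{t+1}\times V_t$ are disjoint subsets of $\Omega$, each of area at least $1/64$. So there are at most $64n$ of them. They are the links of the chain $U_0,V_0,U_1,V_1,\ldots,U_r,V_r$. For any $t,t'$, the number $\bar a(U_t)+\bar b(V_{t'})$ is an alternating sum of the terms $\bar a(U)+\bar b(V)$ over the links between $U_t$ and $V_{t'}$. By \eqref{eq:Link} and the Cauchy--Schwarz inequality, its modulus is at most $64\sqrt{nE}+128n\Delta$. Averaging over $t$ and $t'$ gives the same bound for $|\bar a+\bar b|$, and \eqref{eq:Goal} follows.

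\smallskip
\emph{Proof of \eqref{eq:EB4}.} If $\Delta\le1$, then \eqref{eq:EB2}, \eqref{eq:EB3} and $D\le2\|\xi\|_\infty$ yield
\[
 \|\xi\|_\infty^2\le2\max_j\xi_{jm_j}^2+2m\sum_\QQ t_{jk}^2\le Cn^3\Delta\,(1+\|\xi\|_\infty).
\]
For $Cn^3\Delta\le1/2$, this forces $\|\xi\|_\infty\le1$, and then $\|\xi\|_\infty^2\le2Cn^3\Delta\le1$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:QN}}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Rate}}]
By symmetry, we may take $\Psi=\Psi^{\rm row}$. Let $\xi:=\theta-\hth$, $\Delta:=\Delta(\theta)$ and $\delta:=\rho'(0)$. We use two known inequalities:
\begin{equation}
\label{eq:Known}
 \rho(t_*)\ge4^{-1}\max_{0\le t\le1}\rho(t),\qquad
 \Delta\le\max\bigl(2\delta,\sqrt{2\delta}\,\|\xi\|_v\bigr).
\end{equation}
The first is Lemma~1 of \citet{DFJ}, and the second is Lemma~A.2(i) of \citet{MD}.

\smallskip
\emph{Step 1: The size of the proposal.} Let $\zeta:=\Psi(\theta)-\theta$ and $d:=T(\zeta)$. We claim that
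\begin{equation}
\label{eq:Size}
 \|\zeta\|_v^2\le\delta\quad\text{and}\quad\max_\PP d_{jk}\le8\max(1,\delta).
\end{equation}
In the coordinates $T$, minimizing \eqref{eq:Proxy} splits into isotonic regressions on the chains $J_k\times\{k\}$ and on the singletons $\{(j,m_j)\}$. Fix one chain, possibly a singleton, and drop the index $k$. The optimality conditions say that the partial sums along the chain,
\[
 \nu_j:=\sum_{i\le j}\bigl(\underline w_i-v_i(1+d_i)\bigr),
\]
are nonnegative, and that $\nu_j=0$ if $j$ is the last index or if $T_j(\Psi(\theta))<T_{j+1}(\Psi(\theta))$. Since $T_j(\theta)$ is isotonic, $\nu_j>0$ implies $d_j\ge d_{j+1}$. Summation by parts shows that the chain contributes
\begin{equation}
\label{eq:Chain}
 \sum_j(\underline w_j-v_j)d_j=\sum_jv_jd_j^2+\sum_{j\text{ not last}}\nu_j(d_j-d_{j+1})
\end{equation}
to $\delta$. All summands on the right are nonnegative, which proves the first claim.

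Let $a$ be the first index at which $d$ attains its maximum on the chain, and suppose that $d_a\ge2$. Then $\nu_{a-1}=0$, an empty sum being zero. Hence $\underline w_a\ge v_a(1+d_a)>0$, and since $\underline w_a$ is an integer, $\underline w_a\ge1$. Let $b$ be maximal such that $d_j\ge d_a/2$ on $[a,b]$. On this interval, $d_j^2\ge d_a(1+d_j)/4$. If $\nu_j<1/2$ for some $j\in[a,b]$, then $\sum_{i=a}^jv_i(1+d_i)>1/2$, and the first sum on the right of \eqref{eq:Chain} is at least $d_a/8$. Otherwise $b$ is not the last index, and the second sum is at least $(d_a-d_{b+1})/2\ge d_a/4$. In both cases $d_a\le8\delta$.

\smallskip
\emph{Step 2: The decrease of $f$.} Since $\zeta_{jk}=\sum_{k'\le k}d_{jk'}$, the Cauchy--Schwarz inequality gives $\sum H_{jk}\zeta_{jk}^2\le m\|\zeta\|_v^2\le n\delta$. For $t:=1/(8n\max(1,\delta))$, we have $t\zeta_{jk}\le1$ by \eqref{eq:Size}. So \eqref{eq:Phi} yields
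\[
 \rho(t)=t\delta-\sum_\PP H_{jk}\phi(t\zeta_{jk})\ge t\delta-t^2n\delta\ge\frac{\min(1,\delta)}{16n}.
\]
Combining this with \eqref{eq:Known}, we obtain
\begin{equation}
\label{eq:Descent}
 \Delta-\Delta(\theta^{\rm new})\ge\frac cn\min\Bigl(1,\Delta,\frac{\Delta^2}{\|\xi\|_v^2}\Bigr).
\end{equation}

\smallskip
\emph{Step 3: The distance to $\hth$.} By \eqref{eq:Phi}, $v_{jk}\le H_{j+}\le2w_{j+}+2\sum_{k'}\hH_{jk'}\phi(\xi_{jk'})$. Hence
\[
 \|\xi\|_v^2\le2\sum_\QQ w_{j+}T_{jk}(\xi)^2+2n\max_j\xi_{jm_j}^2+8n\|\xi\|_\infty^2\Delta .
\]
If $\Delta\le cn^{-3}$, Theorem~\ref{Thm:EB} gives $\|\xi\|_\infty\le1$ and $\|\xi\|_v^2\le Cn^2\Delta$. In general, Lemma~\ref{Lem:Apriori}(b) gives $\|\xi\|_\infty\le CK$ with $K:=n\Lambda+\Delta$. By Theorem~\ref{Thm:EB}, the first term is then at most $Cn^2K\Delta$. The second is at most
\[
 Cn^2K\Delta+C\min(n^3\Delta^2,nK^2)\le2Cn^2K\Delta .
\]
Thus $\|\xi\|_v^2\le CnK^2\Delta$. Inserting the two bounds into \eqref{eq:Descent} proves the two contraction inequalities.

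The constant starting point satisfies $\Delta(\theta^{(0)})\le2n\Lambda$, because $f\ge0$ on $\Theta$. So the gap falls below $cn^{-3}$ within $Cn^4\Lambda^3$ steps. By \eqref{eq:EB4}, $s$ further steps make the squared error at most $(1-cn^{-3})^s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Lower}}]
Here $\ell=m=n$, $\PP=\{(j,k):k\le j+1\}$ and $\CC=\{(j,k):2\le k\le j\}$. By \eqref{eq:Repr}, a point of $\LL$ minimizes a differentiable convex function over $\Theta$ if the gradient at that point is orthogonal to $\LL$ and has a nonnegative inner product with each $e^{(jk)}$, $(j,k)\in\CC$. This criterion shows that
\[
 \hH_{jk}=2^{\max(k,2)-\min(j,n-1)-2}\quad\text{on }\PP .
\]
Indeed, the logarithm of this matrix lies in $\LL$. Summing geometric series shows that all its margins equal one and that $\sigma_{jk}=1-2^{k-j-1}\ge1/2$ on $\CC$.

Let $\theta\in\LL$ tend to $\hth$. The minimizer of \eqref{eq:Proxy} over $\LL$ tends to $\hth$. The gradient of \eqref{eq:Proxy} at this minimizer is orthogonal to $\LL$ and tends to $\nabla f(\hth)$. Since $\sigma_{jk}>0$ on $\CC$, the criterion shows that this minimizer eventually equals $\Psi^{\rm row}(\theta)$. So the iteration stays in $\LL$ near $\hth$.

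Equip $\LL$ with the inner product $\langle\cdot,\cdot\rangle_v$ of the norm $\|\cdot\|_v$ at $\hth$. Define the positive definite operator $A$ on $\LL$ by $\langle A\xi,\zeta\rangle_v=\sum\hH_{jk}\xi_{jk}\zeta_{jk}$. Let $\kappa_1,\kappa_2$ be its smallest and largest eigenvalues. For $\xi_{jk}=k$, the Rayleigh quotient is $\sum_kk^2/\sum_kk=(2n+1)/3$. For $\xi_{jk}=j+1-k$, the first column gives $\|\xi\|_v^2\ge\sum_jj^2\ge n^3/3$, while $\hH_{jk}\le2^{k-j}$ gives $\sum\hH_{jk}\xi_{jk}^2\le n\sum_{i\ge0}2^{1-i}i^2=12n$. Therefore
\[
 \kappa_2>2\quad\text{and}\quad\kappa_1/\kappa_2\le54n^{-3}.
\]

We now use the classical zigzag of steepest descent, see \citet{A}. With unit eigenvectors $e_1,e_2$ for $\kappa_1,\kappa_2$, let $\xi^\pm:=e_1/\kappa_1\pm e_2/\kappa_2$. Suppose that $\theta=\hth+\tau\xi^\pm+o(\tau)\in\LL$ as $\tau\downarrow0$. Then $\Psi^{\rm row}(\theta)-\theta=-\tau A\xi^\pm+o(\tau)$. The concave function $\tau^{-2}\rho$ converges, uniformly on $0\le t\le1$ and together with its derivative, to
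\[
 2t-(\kappa_1+\kappa_2)t^2/2 .
\]
The limit has the maximizer $t_1:=2/(\kappa_1+\kappa_2)<1$. Since either $t_o=1$ or $\rho(2t_o)<0$, we have $\liminf t_o\ge t_1$. So the rescaled interpolating parabola has the same limit, and $t_*\to t_1$. It follows that
\[
 \theta^{\rm new}=\hth+q\tau\xi^\mp+o(\tau)\quad\text{with}\quad q:=\frac{\kappa_2-\kappa_1}{\kappa_2+\kappa_1}.
\]
Moreover, $\tau^{-2}\Delta(\theta)\to(\kappa_1^{-1}+\kappa_2^{-1})/2$ for both signs. Starting at $\theta^{(0)}=\hth+\tau\xi^+$, we get $\Delta(\theta^{(s)})/\Delta(\theta^{(0)})\to q^{2s}$ by induction. Finally, $q^2>1-4\kappa_1/\kappa_2\ge1-216n^{-3}>0$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Fast}}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Weights}}]
For $\beta\in\BB$, write $S_{jk}:=S_{jk}(\theta(\beta))$, $\widehat S_{jk}:=S_{jk}(\hth)$ and
\[
 h_{jk}(\beta):=\bigl(S_{jk}^{1/2}-\widehat S_{jk}^{1/2}\bigr)^2+\bigl((1-S_{jk})^{1/2}-(1-\widehat S_{jk})^{1/2}\bigr)^2 .
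\]
Apply the triangle inequality for the Euclidean norm to the two parts $\{k'<k\}$ and $\{k'\ge k\}$ of each row. Together with \eqref{eq:Gap} and \eqref{eq:Phi}, this gives, for every $k$,
\begin{equation}
\label{eq:Hell}
 \sum_{j\in J_k}w_{j+}h_{jk}(\beta)\le\sum_{(j,k')\in\PP}\bigl(H_{jk'}^{1/2}-\hH_{jk'}^{1/2}\bigr)^2\le F(\beta).
\end{equation}

(a) Let $j$ lie in the interval $[a,b]$, and suppose that $S^o_{jk}\le1/2$. For $i\in[j,b]$ we have $S_{jk}\le S_{ik}$ and $S^o_{ik}\le2\pi_{jk}$. Applying \eqref{eq:Hell} to $\beta$ and $\beta^o$ yields
\[
 (W_{jk}S_{jk})^{1/2}\le\Bigl(\sum_{i=j}^bw_{i+}S_{ik}\Bigr)^{1/2}\le(2W_{jk}\pi_{jk})^{1/2}+3\sqrt g .
\]
By the Cauchy--Schwarz inequality, $S_{jk}\le11(\pi_{jk}+g/W_{jk})$. If $S^o_{jk}>1/2$, the same argument on $[a,j]$ gives this bound for $1-S_{jk}$. In both cases $w_{j+}S_{jk}(1-S_{jk})\le u_{jk}$.

(b) Let $t:=\beta^o-\hb$. Its entries have modulus at most $4\log n$, so $t_{jk}^2\le16\Lambda^2$, and $4+D\le4\Lambda$ in Theorem~\ref{Thm:EB}. Since $p_{jk}(\theta(\beta^o))\le2p_{jk}(\hth)+2h_{jk}(\beta^o)$,
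\[
 \|t\|_u^2\le11\sum_\QQ w_{j+}\Bigl(2p_{jk}(\hth)+2h_{jk}(\beta^o)+\frac1n+\frac g{W_{jk}}\Bigr)t_{jk}^2 .
\]
By \eqref{eq:EB1}, \eqref{eq:Hell} and \eqref{eq:EB2} with $g\le n\Lambda$, the first three terms contribute at most $32n\Lambda g$, $32n\Lambda^2g$ and $72n\Lambda g$ to the sum. Within one interval, the $W_{jk}$ are partial sums of the positive integers $w_{j+}$, so $\sum_jw_{j+}/W_{jk}\le\sum_{i=1}^n1/i\le\Lambda$. There are at most $3n\Lambda$ intervals in total, so the last term contributes at most $48n\Lambda^4g$. Altogether, $\|t\|_u^2\le2024\,n\Lambda^4g\le N^2g/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Inner}}]
Let $\Phi_*:=\min_\BB\Phi\ge0$. Convexity of $F$ gives
\[
 \Phi(\psi)\ge\Phi(\beta)+\langle\nabla\Phi(\beta),\psi-\beta\rangle+2^{-1}\|\psi-\beta\|_u^2 .
\]
Minimizing over the product set $\BB$ shows that $\Phi(\beta)-\Phi_*\le\Gamma(\beta)$. This justifies the stopping rule.

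Suppose that $\Phi(\beta)<4g$. Let $d$ equal $\psi_k(\beta)-\beta_k$ in column $k$ and zero elsewhere. As long as $\Phi(\beta+td)\le4g$ and $0\le t\le1/2$, Lemma~\ref{Lem:Weights}(a) bounds the second derivative with respect to $t$ by $2\|d\|_u^2$. Up to the first time at which the level $4g$ is reached, we thus have
\[
 \Phi(\beta+td)\le\Phi(\beta)+t\langle\nabla\Phi(\beta),d\rangle+t^2\|d\|_u^2\le\Phi(\beta)-t\Gamma_k(\beta)<4g .
\]
By continuity, that level is not reached for $t\le1/2$. Hence updating column $k$ decreases $\Phi$ by at least $\Gamma_k(\beta)/2$.

This has two consequences. First, $\Gamma\le2m(\Phi-\Phi_*)$ at all iterates. Second, each update multiplies the expectation of $\Phi-\Phi_*$ by at most $1-1/(2m)$. Apply Markov's inequality to the sequence of updates without stopping. The probability that more than $i\ge1$ rounds are needed is at most
\[
 8mg\,e^{-i/2}/\eta=128\,m(N+1)^2e^{-i/2}.
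\]
So the expected number of rounds is $O(\Lambda)$.

It remains to evaluate $S_{jk}$ quickly. For each row $j$, set $\beta_{jm_j}:=0$ and keep a balanced binary tree with leaves $m_j,\ldots,M_j$. The node for an interval $I$ stores
\[
 \Pi_I:=\exp\sum_{k\in I}\beta_{jk},\qquad Z_I:=\sum_{k\in I}\exp\sum_{k'\in I,\,k'\le k}\beta_{jk'} .
\]
For adjacent intervals $I<I'$, we have $\Pi_{I\cup I'}=\Pi_I\Pi_{I'}$ and $Z_{I\cup I'}=Z_I+\Pi_IZ_{I'}$. Thus all trees can be built with $O(\#\PP)$ operations and memory. Changing one $\beta_{jk}$, or evaluating
\[
 S_{jk}=1-Z_{[m_j,k-1]}/Z_{[m_j,M_j]},
\]
takes $O(\Lambda)$ operations. Therefore, updating column $k$ or computing $\Gamma_k$ costs $O((1+\#J_k)\Lambda)$. Since $\sum_k(1+\#J_k)\le2\#\PP$, the conditional expected cost of a round, given the past, is $O(\#\PP\,\Lambda)$. Whether a round is carried out depends on the past only, so the expected total cost is $O(\#\PP\,\Lambda^2)$.
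\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Fast}}]
Since $F(0)\le n\Lambda$, it suffices to analyze one stage, starting from $\beta^o$ with $F(\beta^o)\le g\le n\Lambda$. Let $\beta^{(-1)}=\beta^{(0)}:=\beta^o$. Let $\beta^{(s+1)}$ be the result for the centre
\[
 \gamma^{(s)}=\beta^{(s)}+\frac{s-1}{s+2}(\beta^{(s)}-\beta^{(s-1)}),
\]
and denote the corresponding target function by $\Phi_s$. Set $\tau:=1/(2N)$, so that $(1-\tau)^{-N}\le2$.

Suppose that $\Phi_s(\beta^{(s)})<4g$. For any $\psi\in\BB$, Lemma~\ref{Lem:Inner} and strong convexity give
\begin{align*}
 \Phi_s(\beta^{(s+1)})-\eta&\le\Phi_s\bigl((1-\tau)\beta^{(s+1)}+\tau\psi\bigr)\\
 &\le(1-\tau)\Phi_s(\beta^{(s+1)})+\tau\Phi_s(\psi)-\frac{\tau(1-\tau)}2\|\psi-\beta^{(s+1)}\|_u^2 .
\end{align*}
Rearranging and using $F\le\Phi_s$, we obtain
\begin{equation}
\label{eq:Three}
 F(\beta^{(s+1)})+\frac{1-\tau}2\|\psi-\beta^{(s+1)}\|_u^2\le F(\psi)+\frac12\|\psi-\gamma^{(s)}\|_u^2+2N\eta .
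\end{equation}

We check by induction that the supposition always holds. Let
\[
 e_s:=F(\beta^{(s)})+2^{-1}\|\beta^{(s)}-\beta^{(s-1)}\|_u^2 .
\]
Then $\Phi_s(\beta^{(s)})\le e_s$ and $e_0\le g$. Taking $\psi=\beta^{(s)}$ in \eqref{eq:Three} gives $(1-\tau)e_{s+1}\le e_s+2N\eta$. Hence $e_s\le2(g+2N^2\eta)<4g$ for all $s\le N$, as required.

Now take $\psi=(1-\alpha)\beta^{(s)}+\alpha\hb$ with $\alpha:=2/(s+2)$. By convexity, $F(\psi)\le(1-\alpha)F(\beta^{(s)})$. With $z^{(s)}:=\beta^{(s)}+\frac{s-1}2(\beta^{(s)}-\beta^{(s-1)})$, we have
\[
 \psi-\gamma^{(s)}=\alpha(\hb-z^{(s)}),\qquad\psi-\beta^{(s+1)}=\alpha(\hb-z^{(s+1)}).
\]
Define $E_s:=s(s+2)F(\beta^{(s)})+2\|\hb-z^{(s)}\|_u^2$. Multiply \eqref{eq:Three} by $(s+2)^2$, and note that $(s+2)^2\ge(s+1)(s+3)$. For $s<N$, this yields
\[
 (1-\tau)E_{s+1}\le E_s+2N(N+1)^2\eta=E_s+Ng/8 .
\]
By Lemma~\ref{Lem:Weights}(b), $E_0\le N^2g/8$. Therefore $E_N\le N^2g/2$, and $F(\beta^{(N)})\le g/2$.

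A stage consists of $N=O(\sqrt n\,\Lambda^2)$ calls of the procedure in Lemma~\ref{Lem:Inner}, which gives the stated cost and memory. By \eqref{eq:EB4}, $\lceil C\log(n/\epsilon)\rceil$ stages guarantee that $\|\theta^{(r)}-\hth\|_\infty\le\epsilon$.
\end{proof}

\end{document}
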